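# Sharp Error Bounds for Euclidean Representations of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite metric space is a tree metric when all of its 4-point subsets are, and it embeds isometrically into $\mathbb R^k$ when all of its $(k+3)$-point subsets do. Gromov made the first statement quantitative: additive error $\delta$ on 4-point subsets leads to error $O(\delta\log n)$ on $n$ points. We prove a sharp quantitative form of the second statement, which is due to Menger. Let $k+3\le m\le n$. If every $m$-point subset of an $n$-point metric space embeds into $\mathbb R^k$ with additive distortion at most $\delta$, then the whole space embeds with additive distortion at most $C_k\,\delta\,n/m$, where $C_k$ depends only on $k$. No assumption is made on the diameter or on general position. For every $k\ge2$ the bound is optimal up to the value of $C_k$, already for subsets of $\mathbb R^{k+1}$. The embedding glues local solutions along a hierarchy obtained from single linkage clustering. As a consequence, the factor $n/m$ can be replaced by the multiplicative distortion of the single linkage ultrametric.

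## 1 Introduction

Hierarchical clustering and multidimensional scaling (MDS) both replace a table of distances by a simpler object: a tree in the first case, a configuration in $\mathbb R^k$ in the second. In either case one would like to know which properties of the data determine the *additive distortion*, the largest error made on any distance.

For trees there is a local answer. Gromov [12] showed that if every 4-point subset of an $n$-point space is within $\delta$ of a tree metric, then the space is within $O(\delta\log n)$ of one. Chowdhury, Mémoli and Smith [9] viewed his construction as MDS with a tree as target, and proved a dual bound for single linkage hierarchical clustering (SLHC). They also replaced $\log n$ by a quantity that depends on the doubling dimension and only logarithmically on the diameter.

For Euclidean targets, the exact local criterion has been known since 1928. Menger [15] proved that a finite metric space embeds isometrically into $\mathbb R^k$ if all its subsets with at most $k+3$ points do, and that $k+2$ points do not suffice. Measured distances rarely satisfy an exact criterion, so we ask:

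**Question 1.** *Suppose every $m$-point subset of an $n$-point metric space embeds into $\mathbb R^k$ with additive distortion at most $\delta$. How well does the whole space embed?*

**Remark 1.** An error $\delta$ in the distances gives an error of order $\delta\operatorname{diam}(X)$ in their squares. Working with a single Gram matrix therefore leads to a bound of order $\sqrt{\delta\operatorname{diam}(X)}$, or to bounds that deteriorate when the data lie near a hyperplane. Neither is $O(\delta)$, even for fixed $n$.

We answer Question 1 up to constants depending on $k$. For $k\ge2$ and $k+3\le m\le n$, the worst-case distortion is

$$\Theta_k(\delta\,n/m)$$

(Theorem 7 and Proposition 11). For $k=1$ it is $O(\delta)$, by an elementary argument (Remark 9). Thus Menger's theorem, like the 4-point condition, is stable with an error linear in $\delta$, and Gromov's factor $\log n$ becomes $n$.

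Our lower bound consists of points on two skew lines and $k$ auxiliary points, so small doubling dimension does not remove this factor. Cluster structure can remove it. If $u_X$ is the SLHC ultrametric and $\delta$ bounds the distortion of $(k+3)$-point subsets, then the distortion of $X$ is $O_k(\delta\max d_X/u_X)$ (Theorem 8).

**An overview of our approach.** Near a given point and at a given scale, the local hypothesis produces an approximate Euclidean chart. We organize the points and scales into a hierarchy and glue the charts from the root down. The difficulty is that the hierarchy can be arbitrarily deep. A thin cluster determines some of its coordinates poorly, and those coordinates may be constrained by a remote ancestor. An acceptable error at each level could then add up to an unacceptable one.

We give each cluster at most $k$ reference vectors, called *pivots*, and realize their inner products exactly. Passing from a cluster to a child creates no error in the direction of a pivot that the child retains. A rule favoring older pivots makes the errors from discarded pivots summable, with a bound independent of the depth.

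We review earlier work in §2 and fix notation in §3. The hierarchies are built in §4, and the gluing theorem is proved in §5. The distortion bounds follow in §6, and their tightness in §7. Appendix A contains the proofs of the four lemmas.

## 2 Related Literature

Fitting tree metrics with small additive distortion is the numerical taxonomy problem [1]. Besides [9, 12], local-to-global results for trees include versions in which the hypothesis and the error are averaged [8, 20, 21].

A modern account of Menger's theorem is [6]. Perturbation bounds for classical scaling [2, 19] compare its output with a Euclidean configuration that is assumed to exist. In Question 1 the existence of a good configuration is what has to be proved. Approximation algorithms for additive distortion have been studied for the line [13] and the plane [5]. We know of no earlier answer to Question 1 for $k\ge2$ that is linear in $\delta$ and independent of the diameter and shape of the space.

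For *multiplicative* distortion, local-to-global questions were raised by Arora et al. [3]. Charikar, Makarychev and Makarychev [7] proved a loss of $O(\log(n/m))$ for the target $\ell_1$. The closest result to ours is the lower bound of Matoušek and Sidiropoulos [14, Theorem 1.3]. For $1/\sqrt\varepsilon\le m\le c\sqrt\varepsilon\,n$, they construct spaces whose $m$-point subsets embed into the plane with multiplicative distortion $1+\varepsilon$, while the whole space requires $\Omega(\sqrt\varepsilon\,n/m)$. Proposition 11 is an additive counterpart of their example. Our main contribution is the matching upper bound.

Several of our tools have familiar sources. Lemma 3 adapts the maximal-volume principle of Goreinov and Tyrtyshnikov [11]. Pivots resemble the barycentric spanners of Awerbuch and Kleinberg [4]. Lemma 5(i) is a square-root estimate in the style of Powers and Størmer [16]. Stitching local MDS solutions is an established heuristic [18], and Damelin and Fefferman [10] use clustering to extend near-isometries from finite sets.

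## 3 Preliminaries on metric spaces, distortion, and Gram forms

All metric spaces $(X,d_X)$ are finite, and we abbreviate $d=d_X$. The dimension $k\ge1$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ unless stated otherwise. For $f:X\to\mathbb R^k$, not necessarily injective, put

$$\operatorname{dis}(f):=\max_{p,q\in X}\big|\,|f(p)-f(q)|-d(p,q)\big|,\qquad \operatorname{err}_k(X):=\min_f\operatorname{dis}(f).$$

**Definition 1.** The *local distortion* of $X$ on $m$ points is
$$\operatorname{loc}_{k,m}(X):=\max\{\operatorname{err}_k(S):S\subseteq X,\ 1\le|S|\le m\}.$$

A set is *$\varepsilon$-separated* if distinct points are at distance at least $\varepsilon$. An *$\varepsilon$-net* $X^\varepsilon$ is a maximal $\varepsilon$-separated subset of $X$. Sending each point to a nearest net point gives

$$\operatorname{err}_k(X)\le\operatorname{err}_k(X^\varepsilon)+2\varepsilon.\tag{1}$$

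**Single linkage.** The SLHC ultrametric $u_X(p,q)$ is the least $s$ such that $p$ and $q$ are joined by a chain in $X$ with steps of length at most $s$. For $|X|\ge2$, let

$$\Lambda(X):=\max_{p\ne q}\frac{d(p,q)}{u_X(p,q)}\in[1,|X|-1],$$

and let $\Lambda=1$ for a single point. A subspace $Y$ has $u_Y\ge u_X$, so $\Lambda(Y)\le\Lambda(X)$.

**Gram forms.** For $S\subseteq X$, let $V_S$ be the space of formal sums $v=\sum_{p\in S}v_p\,p$ with $\sum v_p=0$, and let $V=V_X$. Following Schoenberg [17], define

$$G(v,w):=-\tfrac12\sum_{p,q}v_pw_q\,d(p,q)^2.$$

Then $G(p-q,p-q)=d(p,q)^2$. The form $G$ may be indefinite. A map $F:S\to\mathbb R^k$ induces a linear map on $V_S$, whose *defect* is

$$E_F(v,w):=Fv\cdot Fw-G(v,w).$$

Given a center $r\in X$ and a scale $\ell>0$, define a norm on $V$ and a basis of *test vectors*:

$$\|v\|_{r,\ell}:=\sum_p|v_p|\,(\ell+d(p,r)),\qquad t_p:=\frac{p-r}{\ell+d(p,r)}\quad(p\ne r).$$

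We have $\|t_p\|_{r,\ell}\le2$, and every $v$ equals $\sum c_pt_p$ with $\sum|c_p|\le\|v\|_{r,\ell}$. Comparing weights gives

$$\ell'\,\|v\|_{r,\ell}\le\big(\ell+\ell'+d(r,r')\big)\,\|v\|_{r',\ell'}.\tag{2}$$

Suppose $S$ is 1-separated, $r\in S$, and $\operatorname{dis}(F)\le1$. Then for $p,q\in S$ and $v,w\in V_S$,

$$|E_F(p-q,p-q)|\le3d(p,q),\qquad |E_F(v,w)|\le3\,\|v\|_{r,\ell}\|w\|_{r,\ell}/\ell.\tag{3}$$

The first bound is immediate. By polarization it gives $|E_F(p-r,q-r)|\le3(d(p,r)+d(q,r))$. Hence $|E_F(t_p,t_q)|\le3/\ell$, which implies the second.

## 4 From single linkage to hierarchies

**Definition 2.** A *hierarchy* on $X$ is a finite rooted tree whose nodes are nonempty subsets of $X$. The root is $X$, the leaves are singletons, and the children of a node partition it. A node may have just one child. Each node $B$ carries a center $r_B\in B$ and a positive scale $\ell_B\ge\operatorname{diam}(B)$, and each child of $B$ has scale at most $\ell_B/2$.

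The hierarchy is *$m$-admissible* if every non-leaf node $B$ satisfies at least one of the following:

- **(a)** all children of $B$ have scale $\ell_B/2$;
- **(b)** $B$ has at most $m/(2k+1)-1$ children.

Write $\|\cdot\|_B$ for $\|\cdot\|_{r_B,\ell_B}$. If $p,q\in B$ and $B'$ is a descendant of $B$, then

$$\|p-q\|_B\le4\ell_B,\qquad \|v\|_{B'}\le2\|v\|_B,\qquad \ell_{B'}\|v\|_B\le3\ell_B\|v\|_{B'}.\tag{4}$$

In particular, a test vector of $B$ has norm at most 4 at every descendant of $B$.

We build hierarchies by repeating the following partition, whose parts are unions of single linkage clusters.

**Lemma 2.** *Let $B\subseteq X$ have at most $n$ points and diameter at most $\ell>0$, and let $\kappa\ge8$. Let $N$ be the largest size of an $\ell/16$-separated subset of $B$. Then $B$ has a partition into at most $N+16n/\kappa$ parts $B'$, with scales $0<\ell'\le\ell/2$, such that*

$$\operatorname{diam}(B')\le\ell'\le8\kappa\,d(p,q)\qquad\text{for all }p\in B',\ q\in B\setminus B'.$$

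*The first inequality also holds if $B'=B$. If $\kappa\ge\Lambda(X)$, all the scales $\ell'$ equal $\ell/2$.*

## 5 Gluing local embeddings

In this section $X$ is 1-separated, $m\ge k+3$, $\operatorname{loc}_{k,m}(X)\le1$, and a hierarchy on $X$ is fixed. The first lemma provides a chart of the whole space that is accurate for one center and one scale.

**Lemma 3.** *There is $C_0=C_0(k)$ with the following property. For each node $B$, some linear map $\psi_B:V\to\mathbb R^k$ satisfies*
$$|E_{\psi_B}(v,w)|\le C_0\,\|v\|_B\|w\|_B/\ell_B\qquad(v,w\in V).$$

The second lemma selects the pivots. Part (iii) is what prevents errors from accumulating.

**Lemma 4.** *Fix $A>16(k+1)C_0$ and put $b=4^{k+1}$. Each node $B$ can be given a list $P_B=(g_1,\dots,g_s)$ of $0\le s\le k$ pivots, each a test vector of $B$ or of an ancestor of $B$. The list of a child $B'$ consists of a sublist of $P_B$, the retained pivots, followed by new ones. The other entries of $P_B$ are called dropped. The following hold, with constants depending on $k$ and $A$.*

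*(i) For $h=\sum c_ig_i$ we have $G(h,h)\ge A|c|^2/\ell_B$. Thus the pivots form a basis of a space $H_B$ on which $G$ is positive definite. Let $\pi_B:V\to H_B$ be the $G$-orthogonal projection, and define the mass $\mu_B(h):=\sum b^i|c_i|$.*

*(ii) For all $v,w\in V$,*
$$\mu_B(\pi_Bv)\lesssim\|v\|_B,\qquad |G(v-\pi_Bv,w)|\lesssim\|v\|_B\|w\|_B/\ell_B.$$

*(iii) Let $B'$ be a child of $B$ and $g\in P_B$. If $g$ is retained, then $\mu_{B'}(g)\le\mu_B(g)$. If $g$ is dropped, there is $g^*\in H_{B'}$ with*
$$\mu_{B'}(g^*)\le\mu_B(g)-1,\qquad |G(g-g^*,g-g^*)|\lesssim1/\ell_{B'}.$$

Pivots have norm at most 4, so $\|h\|_B\le\mu_B(h)$ on $H_B$.

The third lemma corrects an approximate Gram matrix to an exact one. We use the Frobenius norm for matrices. Say that $Y$ is *$c$-close* to $U$ if

$$\|Y-U\|+\|(Y-U)^TU\|\le c.$$

Up to a change of $c$, this relation is symmetric and transitive, and it bounds $\|Y^TY-U^TU\|$. We write $Y\approx U$ when $c\lesssim1$.

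**Lemma 5.** *Let $U$ be a $k\times s$ matrix with $s\le k$, and let $\Gamma$ be positive semidefinite with $\|U^TU-\Gamma\|\le a$.*

*(i) There is $Y$ with $Y^TY=\Gamma$ that is $c$-close to $U$, where $c$ depends only on $k$ and $a$.*

*(ii) Suppose also that all singular values of $U$ are at least 1, and that $U^TU$ and $\Gamma$ have the same leading $j\times j$ block. Then (i) holds with a matrix $Y$ that has the same first $j$ columns as $U$.*

**Theorem 6** (Gluing theorem)**.** *Under the assumptions of this section, suppose the hierarchy is $m$-admissible. Then there is $f:X\to\mathbb R^k$ such that, whenever $p\in B'$ and $q\in B''$ lie in distinct children of a node,*

$$\big|\,|f(p)-f(q)|^2-d(p,q)^2\big|\lesssim d(p,q)+\ell_{B'}+\ell_{B''}.$$

*Proof of Theorem 6.* Put $C_1=\max(3,18C_0)$, and let $C_2$ be the constant of Lemma 5(i) for $a=16kC_1$. Choose pivots by Lemma 4 with

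$$A=16(k+1)C_1+(C_2+1)^2.$$

When a non-leaf node $B$ is under discussion, we omit the subscript $B$ and use primes for its children.

**Step 1: a model for each non-leaf node.** If $B$ satisfies (a), let $S=X$ and $F=\psi_B$. Otherwise, let $S$ consist of the centers of $B$ and its children, together with the supports of their pivots. By (b) we have $|S|\le m$, so we can choose $F:S\to\mathbb R^k$ with $\operatorname{dis}(F)\le1$.

In either case, (3), (4) and Lemma 3 show that if $D$ is $B$ or a child of $B$, then

$$|E_F(v,w)|\le C_1\|v\|_D\|w\|_D/\ell_D\qquad(v,w\in V_S).\tag{5}$$

They also show that for any two children,

$$|E_F(r'-r'',r'-r'')|\lesssim\ell'+d(r',r'').\tag{6}$$

**Step 2: frames and positions.** From the root down, we assign to each node $D$ a point $x_D\in\mathbb R^k$ and a linear isometric embedding $J_D:(H_D,G)\to\mathbb R^k$. At the root these are arbitrary. Displacements $y\in\mathbb R^k$ at $D$ are measured by

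$$[y]_D:=|y|/\sqrt{\ell_D}+\max_{g\in P_D}|y\cdot J_Dg|,$$

where an empty maximum is zero.

Let $D$ be $B$ or one of its children. Say that the model $F$ of $B$ is *tied* to $D$ if

$$\sqrt{\ell_D}\,(Fg)_{g\in P_D}\approx\sqrt{\ell_D}\,(J_Dg)_{g\in P_D}.$$

In that case, for $h\in H_D$, $v\in V_S$ and $y\in\mathbb R^k$,

$$[(F-J_D)h]_D\lesssim\mu_D(h)/\ell_D,\qquad |y\cdot Fv|\lesssim[y]_D\,\|v\|_D.\tag{7}$$

The first bound follows from the definition by linearity. For the second, write

$$Fv=J_D\pi_Dv+(F-J_D)\pi_Dv+F(v-\pi_Dv).$$

By Lemma 4(ii), the first term is a combination of the $J_Dg$ with coefficients $O(\|v\|_D)$. The other two terms have length $O(\|v\|_D/\sqrt{\ell_D})$, by the first bound, Lemma 4(ii) and (5).

Now suppose $J$ and $x$ have been assigned to $B$. By (5), the Gram matrices of $\sqrt\ell\,(Jg)_{g\in P}$ and $\sqrt\ell\,(Fg)_{g\in P}$ differ by at most $16kC_1$. Families with the same Gram matrix differ by an orthogonal map. So by Lemma 5(i), we may compose $F$ with an orthogonal map to make the second family $C_2$-close to the first. This preserves (5) and (6), and ties $F$ to $B$. By (5) and (7),

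$$|(Jg-Fg)\cdot Fv|+|Jg\cdot Fv-G(g,v)|\lesssim\|v\|_B/\ell\qquad(g\in P,\ v\in V_S).\tag{8}$$

Let $B'$ be a child. Put $W=\sqrt{\ell'}\,(Fg)_{g\in P'}$ and $\Gamma=\ell'\,(G(g,\tilde g))_{g,\tilde g\in P'}$. Form $U$ from $W$ by replacing the column of each retained pivot $g$ with $\sqrt{\ell'}\,Jg$.

We have $\|U-W\|\le C_2$. By (4), every $\tilde g\in P'$ satisfies $\|\tilde g\|_B\lesssim\ell/\ell'$, so (8) gives $\|(U-W)^TW\|\lesssim1$. Thus $U\approx W$, and $\|U^TU-\Gamma\|\lesssim1$ by (5). By (5) and Lemma 4(i), the singular values of $W$ are at least $C_2+1$, so those of $U$ are at least 1. The retained blocks of $U^TU$ and $\Gamma$ agree because $J$ is isometric.

Apply Lemma 5(ii), and define $J'$ by $\sqrt{\ell'}\,(J'g)_{g\in P'}=Y$. Then $J'$ is isometric, it agrees with $J$ on the retained pivots, and $F$ is tied to $B'$.

Next, let $y$ be the vector in $J'H_{B'}$ that is orthogonal to $J'g$ for each new pivot $g$ and satisfies

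$$y\cdot J'g=G(g,r'-r)-Jg\cdot F(r'-r)\qquad\text{for each retained }g.$$

These numbers are $O(1)$ by (8), so $[y]_{B'}\lesssim1$ by Lemma 4(i). Set $x':=x+F(r'-r)+y$. Then

$$(x'-x)\cdot Jg=G(g,r'-r)\qquad\text{for each retained }g.\tag{9}$$

The only property of earlier choices used in this step is that $J$ is isometric. Hence no constant depends on the depth of $B$. Finally, define $f(p)$ to be the point assigned to the leaf $\{p\}$.

**Step 3: a coarse error bound.** Fix $p\in X$. For each node $B$ containing $p$, let

$$\epsilon_B:=f(p)-x_B-J_B\pi_B(p-r_B).$$

This vanishes at the leaf. For a non-leaf $B$, let $B'$ be the child containing $p$, and put

$$v=p-r,\qquad v'=p-r',\qquad \hat v=r'-r+\pi'v'\in V_S.$$

Lemma 4(ii) gives $\mu_{B'}(\pi'v')\lesssim\ell'$, so $\|\hat v\|_B\lesssim\ell$ by (4). The definition of $x'$ gives

$$f(p)-x=F\hat v+y_1+\epsilon',\qquad\text{where } y_1:=y+(J'-F)\pi'v',\tag{10}$$

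and $[y_1]_{B'}\lesssim1$ by (7). Consequently

$$\epsilon-\epsilon'=F\xi+y_1+(F-J)\pi v,\qquad \xi:=\hat v-\pi v=(v-\pi v)-(v'-\pi'v').$$

Here $\xi\in V_S$ and $\|\xi\|_{B'}\le2\|\xi\|_B\lesssim\ell$. Lemma 4(ii), applied at $B$ and at $B'$, gives $|G(\xi,\xi)|\lesssim\ell$. Hence $|F\xi|\lesssim\sqrt\ell$ by (5). The other two terms also have length $O(\sqrt\ell)$. Scales decrease geometrically toward the leaf, so summation yields

$$|\epsilon_B|\lesssim\sqrt{\ell_B}.\tag{11}$$

**Step 4: the error along the pivots.** For $g\in P$ we have

$$\epsilon\cdot Jg=(f(p)-x)\cdot Jg-G(v,g).$$

If $g$ is retained, this identity and (9) give $\epsilon\cdot Jg=\epsilon'\cdot J'g$. If $g$ is dropped, (10) gives

$$\begin{aligned}\epsilon\cdot Jg-\epsilon'\cdot J'g^*={}&\big(F\hat v\cdot Jg-G(\hat v,g)\big)-G(v'-\pi'v',g)\\&+y_1\cdot Jg+\epsilon'\cdot(Jg-J'g^*).\end{aligned}$$

Each of the four terms on the right is $O(1)$:

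- For the first, use (8).
- For the second, use Lemma 4(ii) and $\|g\|_{B'}\le4$.
- For the third, (7) at $B'$ bounds $y_1\cdot Fg$, while $|y_1|\,|Jg-Fg|\lesssim\sqrt{\ell'/\ell}$.
- For the fourth, write $Jg-J'g^*=(J-F)g+F(g-g^*)+(F-J')g^*$. This has length $O(1/\sqrt{\ell'})$ by (7), (5) and Lemma 4(iii). Now apply (11) at $B'$.

So $|\epsilon\cdot Jg-\epsilon'\cdot J'g^*|\le C_3$ for a constant $C_3=C_3(k)$. We claim that

$$|\epsilon_B\cdot J_Bh|\le C_3\,\mu_B(h)\qquad(h\in H_B).$$

This holds at the leaf. Assume it holds at $B'$. To prove it at $B$, it suffices to check pivots. By Lemma 4(iii), a retained pivot gives at most $C_3\mu_{B'}(g)\le C_3\mu_B(g)$, and a dropped pivot gives at most $C_3\mu_{B'}(g^*)+C_3\le C_3\mu_B(g)$. This proves the claim. Pivots have mass at most $b^k$, so together with (11) we obtain

$$[\epsilon_B]_B\lesssim1.\tag{12}$$

**Step 5: distances.** Let $p\in B'$ and $q\in B''$ lie in distinct children of $B$. Put

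$$\rho=d(p,q)+\ell'+\ell'',\qquad v'=p-r',\qquad v''=q-r'',$$
$$w=r'-r'',\qquad \eta=w+\pi'v'-\pi''v''.$$

By (2) and Lemma 4(ii), each of $w$, $\eta$ and $p-q$ has norm $O(\rho)$ at both $B'$ and $B''$. By (10) and (12),

$$f(p)-f(q)=F\eta+z'-z'',\qquad\text{with } [z']_{B'}\lesssim1,\quad[z'']_{B''}\lesssim1.$$

Expanding the square and using (7), we get $|f(p)-f(q)|^2=|F\eta|^2+O(\rho)$. Next,

$$E_F(\eta,\eta)=E_F(w,w)+E_F(\pi'v',\eta+w)-E_F(\pi''v'',\eta+w)=O(\rho),$$

by (6), by (5) at $B'$, and by (5) at $B''$. Finally, Lemma 4(ii) gives

$$d(p,q)^2-G(\eta,\eta)=G(v'-\pi'v',\,p-q+\eta)-G(v''-\pi''v'',\,p-q+\eta)=O(\rho).$$

The three estimates together prove the theorem. □

## 6 Local-to-global distortion bounds

We can now state the main results.

**Theorem 7** (Quantitative Menger theorem)**.** *For every $k\ge1$ there is $C_k$ such that, whenever $k+3\le m\le n$, every metric space $X$ with at most $n$ points satisfies*

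$$\textbf{Cardinality bound:}\qquad \operatorname{err}_k(X)\le C_k\,\frac nm\,\operatorname{loc}_{k,m}(X).\tag{13}$$

**Theorem 8.** *For every $k\ge1$ there is $C_k$ such that every finite metric space $X$, with $\delta=\operatorname{loc}_{k,k+3}(X)$, satisfies*

$$\textbf{Multiplicative linkage bound:}\qquad \operatorname{err}_k(X)\le C_k\,\Lambda(X)\,\delta,\tag{14}$$

$$\textbf{Additive linkage bound:}\qquad \operatorname{err}_k(X)\le C_k\Big(\delta+\sqrt{\delta\,\|d_X-u_X\|_\infty}\Big).\tag{15}$$

Inequality (15) replaces the diameter in Remark 1 by the additive distortion of SLHC. Each bound on that distortion in [9] therefore gives a bound for Euclidean embeddings.

**Remark 9** (The line)**.** For $k=1$ the loss is constant: $\operatorname{err}_1(X)\le7\delta$, where $\delta=\operatorname{loc}_{1,4}(X)$. Take a diametral pair $a,a'$ and put $f(p)=d(a,p)$. Given $p,q$, choose $\varphi:\{a,a',p,q\}\to\mathbb R$ with distortion at most $\delta$ and $0=\varphi(a)\le\varphi(a')$. Diametrality forces $\varphi\ge-2\delta$. Hence $f-\varphi$ takes values in $[-\delta,5\delta]$, which gives the claim.

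**Remark 10** (Computation)**.** Given a positive upper bound $\delta$ on $\operatorname{loc}_{k,k+3}(X)$, the proof of (14) is constructive. For fixed $k$ it takes a number of operations polynomial in $|X|$ and $\log(2+\operatorname{diam}(X)/\delta)$. Here we count real arithmetic operations and spectral decompositions of matrices of order at most $k+1$ as single steps.

*Proof of Theorems 7 and 8.* It suffices to prove (13) and (14) with the local distortion replaced by an arbitrary positive upper bound for it. Rescale so that this bound is 1. Passing to a 32-net costs at most 64 by (1), and does not increase the cardinality, $\Lambda$, or the local distortion. So assume that $X$ is 32-separated and has at least two points.

Let $\kappa\ge8$. Give $X$ the scale $\operatorname{diam}(X)$, and apply Lemma 2 recursively to every node with more than one point, choosing centers arbitrarily. Scales at least halve at each step, so this produces a finite hierarchy. If it is admissible, Theorem 6 and Lemma 2 give a map $f$ with

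$$\big|\,|f(p)-f(q)|^2-d(p,q)^2\big|\lesssim\kappa\,d(p,q)\qquad(p\ne q).$$

Dividing by $|f(p)-f(q)|+d(p,q)$ shows that $\operatorname{dis}(f)\lesssim\kappa$.

For (14), take $\kappa=\max(8,\Lambda(X))$. Every non-leaf node then satisfies (a).

For (13), put $m_0=2(2k+1)(129^k+1)$. If $m\le m_0$, the claim follows from (14), because $\Lambda(X)\le n\le m_0\,n/m$. Suppose $m>m_0$, and take $\kappa=32(2k+1)\,n/m$.

A non-leaf node has scale $\ell\ge32$. Any $\ell/16$-separated subset of it with at most $m$ points maps injectively onto an $\ell/32$-separated subset of $\mathbb R^k$ of diameter at most $2\ell$. By volume, such a set has at most $129^k$ points. Since $m>129^k$, it follows that $N\le129^k$ in Lemma 2. The number of children is therefore at most

$$129^k+\frac{m}{2(2k+1)}\le\frac m{2k+1}-1.$$

So every non-leaf node satisfies (b), and (13) follows.

For (15), return to the original space and put $\Delta=\|d_X-u_X\|_\infty$. On distinct points of an $\varepsilon$-net we have $u_{X^\varepsilon}\ge\max(u_X,\varepsilon)$, so $\Lambda(X^\varepsilon)\le1+\Delta/\varepsilon$. By (1) and (14),

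$$\operatorname{err}_k(X)\lesssim\varepsilon+\delta+\delta\Delta/\varepsilon.$$

Taking the infimum over $\varepsilon>0$ gives (15). □

## 7 Tightness of the bound in Theorem 7

Our example consists of segments joining two skew lines. The directions of the segments make half a turn, and the distances between their endpoints force the last segment to be compared with the first. Flattening the configuration then resembles orienting a Möbius band.

**Proposition 11.** *Let $k\ge2$ and $N\ge3$. There is a set $X\subset\mathbb R^{k+1}$ with $2N+k$ points and diameter $O(N^3)$ such that*

$$\operatorname{err}_k(X)\ge N/20,\qquad \operatorname{loc}_{k,m}(X)\le m\quad\text{for all }m.$$

*Proof of Proposition 11.* Let $L\ge3$ be a large constant depending on $k$. Put $H=LN$ and $R=NH^2$. For $1\le i\le N$, let

$$\alpha_i=-\frac\pi2+\frac{(i-\frac12)\pi}N,\qquad h_i=\frac H{\cos\alpha_i},\qquad x_i=H^2\tan\alpha_i.$$

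Then $H\le h_i\le NH$, $|x_i|\le R$, and

$$|x_i-x_j|=h_ih_j\,|\sin(\alpha_i-\alpha_j)|.\tag{16}$$

Let $e_1,\dots,e_{k-1}$ be the standard basis of $\mathbb R^{k-1}$. The set $X\subset\mathbb R^{k-1}\times\mathbb R^2$ consists of the origin $o$, the points $o_l=(Re_l,0)$, and the points

$$p_i^\pm=\big(x_ie_1,\ \pm h_i(\cos\alpha_i,\sin\alpha_i)\big).$$

Its diameter is at most $4R=O(N^3)$.

**Claim 1.** $\operatorname{loc}_{k,m}(X)\le m$.

A subset with at most $m$ points involves at most $m$ of the angles. In $\mathbb R/\pi\mathbb Z$ these leave a gap of length at least $\pi/m$. So they have representatives $\beta_i\equiv\alpha_i\pmod\pi$ in an interval of length $\pi-\pi/m$. The second component of $p_i^\pm$ is $\pm\sigma_ih_i(\cos\beta_i,\sin\beta_i)$ for a sign $\sigma_i$. Replace it by the number $\pm\sigma_ih_i$, and replace the second components of $o$ and the $o_l$ by the number 0.

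This map into $\mathbb R^k$ preserves all distances to $o$ and the $o_l$, as well as $d(p_i^+,p_i^-)$. For points with indices $i\ne j$, put $\beta=|\beta_i-\beta_j|$. Their squared distance changes by $2h_ih_j(1-\cos\beta)$ in absolute value. By (16), both the old and the new distance are at least $h_ih_j\sin\beta$. The distance therefore changes by at most

$$\tan(\beta/2)\le\cot\big(\pi/(2m)\big)\le m.$$

**Claim 2.** No map $f:X\to\mathbb R^k$ has distortion at most $\varepsilon:=N/20$.

Suppose $f$ does. If $v$ and $w$ are differences of points from a set of diameter at most $T$, where $T\ge\varepsilon$, polarization gives

$$|E_f(v,w)|\le6\varepsilon T.\tag{17}$$

Put $a_l=(f(o_l)-f(o))/R$ and $w_i=(f(p_i^+)-f(p_i^-))/(2h_i)$. We have $\big||w_i|-1\big|\le\varepsilon/(2H)$. Together with (17) for $T=4R$, this shows that the Gram matrix of $a_1,\dots,a_{k-1},w_i$ is within $O(1/L)$ of the identity. Fix $L$ large, and let $\nu$ be a unit normal to the span of the $a_l$. Then $|w_i-\tau_i\nu|\le1/4$ for some signs $\tau_i$, so $w_i\cdot w_j$ has sign $\tau_i\tau_j$.

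Suppose $j=i+1$ or $(i,j)=(1,N)$. By (16), the four points $p_i^\pm,p_j^\pm$ form a set of diameter at most $h_ih_j(\pi/N+2/H)\le4h_ih_j/N$. Then (17) gives

$$|w_i\cdot w_j-\cos(\alpha_i-\alpha_j)|\le6\varepsilon/N<\tfrac12\le\cos(\pi/N).$$

For $j=i+1$ the cosine equals $\cos(\pi/N)$, so $\tau_1=\dots=\tau_N$. For $(i,j)=(1,N)$ it equals $-\cos(\pi/N)$, so $\tau_1=-\tau_N$. This is a contradiction. □

**Remark 12.** Taking $N=\lfloor(n-k)/2\rfloor$ shows that the best possible factor in (13) is $\asymp n/m$ for every $k\ge2$. (When $n<k+6$, an equilateral space on $k+2$ points already gives the factor 1.) With $m=k+3$, the same examples show that the linear dependence on $\Lambda(X)$ in (14) cannot be improved. They have doubling dimension $O(k)$ and diameter $O(N^3)$. So, in contrast with trees, local error at most $\delta$ and bounded doubling dimension do not imply a bound of $\delta$ times a power of $\log(\operatorname{diam}(X)/\delta)$.

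## 8 Discussion

In every fixed dimension, we have determined up to constants how well small subsets control the additive distortion of a Euclidean representation. From dimension two on, inspecting all $m$-point subsets, with $m\ge k+3$, determines the optimal distortion within a factor of order $n/m$, and in general no better. The proof also connects MDS with clustering: a large gap between local and global error can occur only when single linkage joins distant points by chains of short steps.

The constants produced by our argument grow at least exponentially with $k$, and we have not determined their true order. Another open question is the corresponding bound for hyperbolic space, which is nearly Euclidean at small scales and treelike at large ones.

## A Proofs

### A.1 Proof of Lemma 2

For $j\ge1$ put $s_j=2^{-j}\ell$. A *level-$j$ block* is a connected component of the graph on $B$ that joins points at distance at most $s_j/(8\kappa)$. Call it *thin* if its diameter is at most $s_j/8$. For each point, select its block at the first level where that block is thin. Blocks are nested and eventually become singletons, so the selected blocks partition $B$.

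Let $Z_j$ be an $s_j/8$-net of the union of the selected level-$j$ blocks. Assign each such block to a point of $Z_j$ within distance $s_j/8$ of it. Merge the level-$j$ blocks assigned to the same point into one part, and give that part the scale $s_j$. Its diameter is at most $s_j/2$, and its distance from any other point of $B$ exceeds $s_j/(8\kappa)$. If $\kappa\ge\Lambda(X)$, every level-1 block is thin, so all scales equal $\ell/2$.

It remains to count the parts. We have $|Z_1|\le N$. Fix a minimum spanning tree of $B$, and let $z\in Z_j$ with $j\ge2$. The level-$(j-1)$ block of $z$ is not thin, so it contains a point at distance more than $s_j/8$ from $z$. The tree path to that point has edges of length at most $s_j/(4\kappa)\le s_j/32$. Hence the open ball of radius $s_j/16$ about $z$ contains such edges of total length at least $s_j/32$.

These balls are disjoint for distinct $z\in Z_j$. Summing over tree edges $e$, with lengths $|e|$, we obtain

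$$\sum_{j\ge2}|Z_j|\le32\sum_e\ \sum_{j:\ |e|/s_j\le1/(4\kappa)}\frac{|e|}{s_j}\le32\,n\cdot\frac1{2\kappa}=\frac{16n}\kappa.\qquad\square$$

### A.2 Proof of Lemma 3

Write $r=r_B$ and $\ell=\ell_B$, and let $M=(\ell\,G(t_p,t_q))_{p,q\ne r}$. A principal submatrix of order at most $k+2$ involves at most $k+3$ points, including $r$. By the proof of (3), it is within $\gamma:=3(k+2)$, in operator norm, of a positive semidefinite matrix of rank at most $k$.

Put $\lambda=2k\gamma$. Among index sets $I$ with $|I|\le k$ and $M_I$ positive definite, choose one maximizing $\lambda^{-|I|}\det M_I$. The empty set is allowed and has value 1. Comparing $I$ with $I\setminus\{i\}$ gives

$$0<(M_I^{-1})_{ii}\le1/\lambda\qquad(i\in I).$$

Let $R=M-M_{\cdot I}M_I^{-1}M_{I\cdot}$. Its rows and columns indexed by $I$ vanish. We show that its other entries are $O(1)$.

For $p\notin I$, let $c=M_I^{-1}M_{Ip}$. Let $z_p$ be the vector equal to 1 at $p$, to $-c$ on $I$, and to 0 elsewhere. Then $R_{pq}=z_p^TMz_q$, and so $R_{pp}\ge-\gamma(1+|c|^2)$. The block inverse formula gives, for $i\in I$,

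$$\frac{\det M_{(I\setminus\{i\})\cup\{p\}}}{\det M_I}=c_i^2+R_{pp}\,(M_I^{-1})_{ii}.$$

If this number is positive, the matrix in the numerator is positive definite. By maximality, the number is therefore always at most 1. Summing over $i$ gives $|c|^2\le k+\frac12(1+|c|^2)$, so $|z_p|^2\le2k+2$. In particular, $R_{pp}$ is bounded below.

Suppose $R_{pp}>0$, so that $M_{I\cup\{p\}}$ is positive definite. If $|I|<k$, maximality gives $R_{pp}\le\lambda$. If $|I|=k$, then $M_{I\cup\{p\}}$ has an eigenvalue at most $\gamma$, and therefore

$$\frac1\gamma\le\operatorname{tr}M_{I\cup\{p\}}^{-1}=\operatorname{tr}M_I^{-1}+\frac{|z_p|^2}{R_{pp}}\le\frac1{2\gamma}+\frac{2k+2}{R_{pp}}.$$

Thus $|R_{pp}|\lesssim1$ in all cases. For distinct $p,q\notin I$, the vectors $z_p\pm z_q$ are supported on at most $k+2$ indices. Hence

$$R_{pp}+R_{qq}\pm2R_{pq}\ge-\gamma\,|z_p\pm z_q|^2,$$

which gives $|R_{pq}|\lesssim1$.

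The matrix $(M-R)/\ell$ is positive semidefinite of rank at most $k$. Choose vectors $\psi_Bt_p\in\mathbb R^k$ with this Gram matrix. Then $|E_{\psi_B}(t_p,t_q)|\lesssim1/\ell$, and the lemma follows by bilinearity. □

### A.3 Proof of Lemma 4

Fix a node $B$, and write $\ell$, $\psi$, $\pi$ and $\|\cdot\|$ for its data.

**The selection rule.** To *reduce* a list $(g_1,\dots,g_s)$, repeat the following as long as possible. Find a unit vector $c$ such that $z=\sum c_jg_j$ satisfies $G(z,z)<A/\ell$. Then delete an entry $g_i$ for which $|c_i|(b/4)^i$ is largest, keeping the other entries in order.

Start with the parent's list, or with the empty list at the root, and reduce it. Then append the test vectors of $B$ one at a time, reducing after each. Let $P_B$ be the final list. It satisfies (i) by construction.

Any $k+1$ entries have a combination $z$ with unit coefficient vector and $\psi z=0$. For this $z$, Lemma 3 gives $G(z,z)\le16(k+1)C_0/\ell<A/\ell$. So reduced lists have length at most $k$, and no list is ever longer than $k+1$.

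**The effect of one deletion.** Give a formal combination $\sum a_jg_j$ of the current list the mass $\sum b^j|a_j|$. When $g_i$ is deleted, substitute

$$g_i=\frac z{c_i}-\sum_{j\ne i}\frac{c_j}{c_i}\,g_j.$$

The selection rule gives $|c_j/c_i|\le(b/4)^{i-j}$, and hence $|c_i|\gtrsim1$. Entries after $g_i$ move forward by one position. In the new list, the sum on the right therefore has mass at most

$$b^i\Big(\sum_{j<i}4^{j-i}+\frac1b\sum_{j>i}4^{j-i}\Big)\le b^i\Big(\frac13+\frac{4^{k+1}}{3b}\Big)=\frac23\,b^i.$$

So the substitution lowers the mass of the combination by at least $b^i|a_i|/3\ge|a_i|$. It leaves a remainder $a_iz/c_i$. Lemma 3 gives $|\psi z|^2\lesssim1/\ell$, so the image of this remainder under $\psi$ has length $O(|a_i|/\sqrt\ell)$.

Appending an entry does not change the mass. Consequently, a combination with mass $\mu$ at any stage is eventually rewritten as

$$h+\zeta,\qquad h\in H_B,\quad\mu_B(h)\le\mu,\quad|\psi\zeta|\lesssim\mu/\sqrt\ell.\tag{18}$$

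The constant does not depend on the number of deletions.

**Proof of (iii).** Consider the procedure at the child $B'$. A retained pivot can only move forward, so its mass does not increase. For a dropped pivot $g$, apply (18) at $B'$ to the combination consisting of $g$ alone, and let $g^*=h$. The mass falls by at least 1 when $g$ is deleted. Also $\|g-g^*\|_{B'}\lesssim1$ and $|\psi_{B'}(g-g^*)|\lesssim1/\sqrt{\ell_{B'}}$. Lemma 3 now gives the required bound on $G(g-g^*,g-g^*)$.

**Proof of (ii).** Each test vector of $B$ has mass at most $b^{k+1}$ when it is appended. By (18) and linearity, every $v\in V$ can be written as $h+\zeta$ with $h\in H_B$ and

$$\mu_B(h)\lesssim\|v\|,\qquad\|\zeta\|\lesssim\|v\|,\qquad|\psi\zeta|\lesssim\|v\|/\sqrt\ell.$$

Let $\sigma=G(\pi\zeta,\pi\zeta)^{1/2}$. By (i), $\|\pi\zeta\|\le\mu_B(\pi\zeta)\lesssim\sigma\sqrt\ell$, so $|\psi\pi\zeta|\lesssim\sigma$ by Lemma 3. Therefore

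$$\sigma^2=G(\zeta,\pi\zeta)\le|\psi\zeta|\,|\psi\pi\zeta|+C_0\|\zeta\|\,\|\pi\zeta\|/\ell\lesssim\sigma\,\|v\|/\sqrt\ell.$$

It follows that $\sigma\lesssim\|v\|/\sqrt\ell$, and hence $\mu_B(\pi v)\le\mu_B(h)+\mu_B(\pi\zeta)\lesssim\|v\|$.

Moreover, $v-\pi v=\zeta-\pi\zeta$ has norm $O(\|v\|)$, and its image under $\psi$ has length $O(\|v\|/\sqrt\ell)$. The same holds with $w$ in place of $v$. By Lemma 3,

$$|G(v-\pi v,w)|=|G(v-\pi v,w-\pi w)|\lesssim\|v\|\,\|w\|/\ell.\qquad\square$$

### A.4 Proof of Lemma 5

In this proof, "bounded" and "close" refer to constants depending on $k$ and $a$.

**(i)** Write $U=QR_0$, where $Q$ has orthonormal columns and $R_0=(U^TU)^{1/2}$. Put $R_1=\Gamma^{1/2}$, $T=R_1-R_0$ and $Y=QR_1$. Then $Y^TY=\Gamma$, $\|Y-U\|=\|T\|$, and $(Y-U)^TU=TR_0$.

Let $u_0,u_1$ be eigenvectors of $R_0,R_1$, with eigenvalues $\lambda_0,\lambda_1\ge0$. Then

$$|u_1^TTR_0u_0|=|\lambda_1-\lambda_0|\,\lambda_0\,|u_1\cdot u_0|\le|\lambda_1^2-\lambda_0^2|\,|u_1\cdot u_0|=|u_1^T(\Gamma-U^TU)u_0|.$$

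Summing squares over orthonormal eigenbases gives $\|TR_0\|\le a$. The identity

$$T^2=(\Gamma-U^TU)-TR_0-R_0T$$

then gives $\|T\|^2=\operatorname{tr}T^2\le3a\sqrt k$.

**(ii)** Use the subscript 1 for the first $j$ indices and 2 for the rest. Let $\Theta$ agree with $\Gamma-U^TU$ in the $(1,2)$ block and vanish elsewhere. Put

$$\widetilde U=U+U(U^TU)^{-1}\Theta.$$

Then $U^T(\widetilde U-U)=\Theta$, and $\|\widetilde U-U\|\le a$ by the assumption on singular values. So $\widetilde U$ is close to $U$. Its first $j$ columns are $U_1$, and its Gram matrix equals $\Gamma$ except for a bounded error in the $(2,2)$ block.

Write $\widetilde U_2=W+Z$, where the columns of $W$ lie in the span of $U_1$ and those of $Z$ are orthogonal to it. The matrix

$$\Gamma_{22}-W^TW=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}$$

is a Schur complement of $\Gamma$, so it is positive semidefinite. It lies at bounded distance from $Z^TZ$.

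Apply (i) in the orthogonal complement of the span of $U_1$, whose dimension is $k-j\ge s-j$. We obtain a matrix $Z'$ with columns in that complement, close to $Z$, with $Z'^TZ'=\Gamma_{22}-W^TW$. Set $Y=(U_1,\ W+Z')$. Then $Y^TY=\Gamma$ and $\|Y-\widetilde U\|=\|Z'-Z\|$. The only nonzero block of $(Y-\widetilde U)^T\widetilde U$ is $(Z'-Z)^TZ$. Hence $Y$ is close to $\widetilde U$, and therefore to $U$. □
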